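\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Conservation in Equilibrium Propagation and Coupled Learning
by Comparison of Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McGinnis, Kline and Mori showed that equilibrium propagation (EP) and coupled
learning (CL) conserve a ``mass'' of the trainable parameters when time is
continuous and the nudge is infinitesimal. We prove this law for both methods
by comparing the energies of two states. The proof takes no derivative in the
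state variables and uses no linear response, Lagrange multiplier or Kirchhoff
law. We then give a short proof of their convergence theorem for linear
circuits with one input and one output. It rests on a single test vector and
also yields an exponential rate.
\end{abstract}

\section{Introduction}

Equilibrium propagation (EP) \cite{SB} and coupled learning (CL) \cite{SHRL}
train a physical network by letting it relax twice, once freely and once with
its outputs nudged. Each adjustable element then responds to the difference
that it sees between the two states. Rules of this kind have been built into
resistor networks \cite{DSLD}. Their analysis is complicated by the fact that
both states depend implicitly on every parameter in the network.

One exact result is the conservation law of McGinnis, Kline and Mori
\cite{MKM}. If each parameter only rescales one term of the energy, then EP and
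CL preserve a mass $K$ in the limit of small nudging. For trainable
conductances, $K=\frac12\sum_e\kappa_e^2$. The law resembles the invariants
that symmetry gives to gradient flows in deep learning \cite{Kunin}, although
CL need not be a gradient flow.

Three proofs appear in \cite{MKM}. The first is given for CL alone. It
linearizes the update in the nudge, applies an identity for the gradient of the
energy, and notes that the extra constraint of CL can only raise the energy. The
second is for EP with a homogeneous energy, and it relies on the theorem that EP
is a gradient flow. The third treats both methods by differentiating their
Lagrange multiplier equations. The shortest later proof that we know is
Dangol's \cite[Lemma~2, Theorem~1 and Eq.~(8)]{Dcap}; see also
\cite[Proposition~1]{Dmem}. It writes the update in terms of the linear response
to the nudge, and then uses Tellegen's theorem to show that this response is
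orthogonal to the free currents. Thus the proofs that cover both methods have two
ingredients in common: a linearized update and an equation of equilibrium.

We show that neither ingredient is needed. \emph{Before} any limit is taken, the
rate of change of $K$ equals the energy gap between the nudged and free states,
divided by the nudge. The gap is never negative, while the nudge can have either
sign, so the limit is zero. This last step is Fermat's argument at a minimum, and
it is the step used for CL in \cite[Subsection~3.1]{MKM}, which is the closest
precedent for our proof. The gap is the familiar contrastive function
\cite{Mov,SHRL}. We add two observations. The identity which \cite{MKM} applies
to the gradient of the energy can be applied to the energy itself, and this
removes the linearization. Also, the gap is nonnegative simply because the nudge
leaves the inputs alone, and this removes the distinction between EP and CL.

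\textbf{The paper is arranged as follows.} Section~\ref{sec:setup} defines the
dynamics. Subsection~\ref{sec:main} contains the whole proof of the conservation
law, and Subsection~\ref{sec:variant} covers the more general hypothesis that is
also considered in \cite{MKM}. Section~\ref{sec:app} derives the two convergence
theorems of \cite{MKM}, the first by a new argument and with a stronger
conclusion. No result of the papers above is assumed.

\section{Mathematical Set-Up}
\label{sec:setup}

We use the notation of \cite{MKM}. The energy $G(x;k)$ depends on a state
$x\in\mathbb R^N$ and on parameters $k\in\mathbb R^M$. An input $v$ confines the
state to the set
\[
  X=\{x: P^\top x=v\},
\]
and the \emph{free state} $x_0$ minimizes $G(\cdot\,;k)$ over $X$. The output is
$Q^\top x_0$, and its error relative to a target $w$ is $r=Q^\top x_0-w$. For
small real $\eta$, each method defines a \emph{nudged state} $x_\eta$.

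\paragraph{Equilibrium Propagation (EP).}
The state $x_\eta$ minimizes $G(x;k)-\eta\,(Qr)\cdot x$ over $x\in X$.

\paragraph{Coupled Learning (CL).}
The state $x_\eta$ minimizes $G(x;k)$ over those $x\in X$ for which
$Q^\top x=Q^\top x_0+\eta r$.

\paragraph{Learning Dynamics.}
The parameters evolve by
\begin{equation}
  \dot k_i=\lim_{\eta\to0}
  \frac{\partial_{k_i}G(x_\eta;k)-\partial_{k_i}G(x_0;k)}{\eta},
  \label{eq:dyn}
\end{equation}
where $\partial_{k_i}$ acts only on the second argument of $G$. In \cite{MKM}
the energy is smooth and this limit is written out by the chain rule as
\begin{equation}
  \dot k_i=\partial_{k_i}\nabla_xG(x_0;k)\cdot y,
  \qquad y=\frac{d}{d\eta}x_\eta\Big|_{\eta=0}.
  \label{eq:lin}
\end{equation}
We work directly with \eqref{eq:dyn}. A conservation law is a statement about
solutions, so we take for granted that the minimizers and the limit defining the
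dynamics exist along the trajectory in question.

\section{Conservation Laws}

\subsection{Conservation for EP and CL}
\label{sec:main}

The following is the main result of \cite{MKM}, where it is Lemma~3.2.

\begin{theorem}[Conservation of mass]
\label{thm:main}
Let $G(x;k)=\sum_{i=1}^M g_i(k_i)\,\widetilde G_i(x)$ with each $g_i$
differentiable, and let $f_i$ be an antiderivative of $g_i/g_i'$. Then, for both
EP and CL,
\[
  K(k)=\sum_{i=1}^M f_i(k_i)
\]
is constant along every solution of \eqref{eq:dyn}.
\end{theorem}

\begin{proof}
Since $f_i'g_i'=g_i$, every state $x$ satisfies
\begin{equation}
  \sum_i f_i'(k_i)\,\partial_{k_i}G(x;k)=G(x;k).
  \label{eq:euler}
\end{equation}
Multiplying \eqref{eq:dyn} by $f_i'(k_i)$ and summing over $i$ therefore gives
\begin{equation}
  \dot K=\lim_{\eta\to0}\frac{G(x_\eta;k)-G(x_0;k)}{\eta}.
  \label{eq:gap}
\end{equation}
The numerator is nonnegative, because $x_\eta\in X$ and $x_0$ minimizes the
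energy over $X$. So the limit is $\ge0$ from the right and $\le0$ from the left.
Hence $\dot K=0$.
\end{proof}

Nothing was assumed about the functions $\widetilde G_i$, and the only property
of the nudge that was used is $x_\eta\in X$. The proof applies unchanged to any
set $X$ of states and any nudge that stays in it.

The choices $g_i(s)=s$ and $g_i(s)=1/s$ give $f_i(s)=s^2/2$ and $f_i(s)=-s^2/2$,
respectively. We obtain Theorems~3.3 and~3.4 of \cite{MKM}.

\begin{corollary}[Conductances and resistances]
\label{cor:circuit}
If $G=\sum_i\kappa_i\widetilde G_i(x)$ and the conductances $\kappa_i$ are
trained, then $\frac12\sum_i\kappa_i^2$ is conserved. If
$G=\sum_i\rho_i^{-1}\widetilde G_i(x)$ and the resistances $\rho_i$ are trained,
then $\frac12\sum_i\rho_i^2$ is conserved.
\end{corollary}

\begin{example}[Homogeneous energies]
Let $G$ be homogeneous of degree $p$ in $k$, not necessarily separable. Euler's
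identity $\sum_ik_i\,\partial_{k_i}G=pG$ takes the place of \eqref{eq:euler}, and
\eqref{eq:gap} holds for $K=\frac12\|k\|^2$ with a factor $p$ on the right. So
$\|k\|$ is conserved by both methods. For EP this is the result of
\cite[Subsection~3.2]{MKM}.
\end{example}

\begin{remark}[Finite nudges]
If the limit is omitted from \eqref{eq:dyn}, the same summation gives exactly
$\dot K=\bigl(G(x_\eta;k)-G(x_0;k)\bigr)/\eta$. Thus $K$ is nondecreasing for
$\eta>0$ and nonincreasing for $\eta<0$, for every separable energy. This extends
the drift law for linear circuits in \cite[Subsection~4.2]{MKM}, where the
formula is written with the opposite sign of $\eta$.
\end{remark}

\subsection{Conservation under a gradient identity}
\label{sec:variant}

The law is also derived in \cite{MKM} from an identity that is imposed only on
gradients at the free state \cite[Eq.~(3.2)]{MKM}. The same comparison proves
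this version when it is made along a straight line. It then suffices for the
nudged states to be defined for $\eta>0$.

\begin{proposition}
\label{prop:grad}
Let $G$ be differentiable in $x$, and let $k(t)$ solve \eqref{eq:lin}, where $y$
may be a one-sided derivative. Then a differentiable function $K(k)$ is conserved
whenever
\begin{equation}
  \sum_i\partial_{k_i}K(k)\;\partial_{k_i}\nabla_xG(x_0;k)=\nabla_xG(x_0;k).
  \label{eq:key}
\end{equation}
\end{proposition}

\begin{proof}
Since $P^\top x_\eta=v$, we have $P^\top y=0$, so the line $x_0+sy$ lies in $X$.
By \eqref{eq:lin} and \eqref{eq:key},
\[
  \dot K=\nabla_xG(x_0;k)\cdot y=\lim_{s\to0}\frac{G(x_0+sy;k)-G(x_0;k)}{s}.
\]
The numerator is nonnegative for both signs of $s$, so the limit is zero.
\end{proof}

\begin{example}[Ideal diodes]
A separable energy with differentiable $\widetilde G_i$ satisfies \eqref{eq:key},
which is then the gradient of \eqref{eq:euler}. This includes the energy
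$\frac12\kappa\max(V,0)^2$ of a conductance in series with an ideal diode, at
voltage drop $V$. When $V=0$, positive and negative nudges can give different
updates. Proposition~\ref{prop:grad} applies to each of them.
\end{example}

\section{Applications of Conservation}
\label{sec:app}

We now turn to convergence in linear circuits with trainable conductances and a
single output. Nothing in this section is needed for the conservation law.

\paragraph{Linear Circuits.}
Take a finite connected graph with incidence vectors $d_e$ and conductances
$\kappa_e>0$, and put
\[
  L=\sum_e\kappa_e\,d_ed_e^\top,\qquad G(x;\kappa)=\tfrac12\langle x,Lx\rangle .
\]
Voltages are prescribed at a nonempty set of nodes, the \emph{terminals}, which
consists of the inputs and the ground. The output is a further node $o$. We write
$\mu=x_0(o)$ for its free voltage, so that $r=\mu-w$. By
Corollary~\ref{cor:circuit}, the Euclidean norm $m=\|\kappa\|$ is constant in
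time.

Let $U$ be the space of vectors that vanish at the terminals. The form
$\langle u,Lu\rangle$ is positive definite on $U$. Hence the conditions
\begin{equation}
  \langle x_0,Lu\rangle=0,\qquad \langle h,Lu\rangle=u(o)
  \qquad\text{for all }u\in U
  \label{eq:weak}
\end{equation}
determine the free state $x_0\in X$ and a vector $h\in U$, and both depend
smoothly on $\kappa$. Physically, $h$ is the voltage produced by a unit current
entering at $o$ when the terminals are grounded. Note that
$h(o)=\langle h,Lh\rangle>0$.

The nudged state is $x_\eta=x_0+\eta\,c\,r\,h$, where
\[
  c=1\ \text{ for EP},\qquad c=1/h(o)\ \text{ for CL}.
\]
Indeed, this vector satisfies $\langle x_\eta,Lu\rangle=\eta\,c\,r\,u(o)$ for
$u\in U$. For $c=1$ that is the minimality condition of EP. For $c=1/h(o)$ we
have $x_\eta(o)=\mu+\eta r$, and $\langle x_\eta,Lu\rangle=0$ whenever $u(o)=0$,
which are the conditions of CL. So \eqref{eq:dyn} becomes
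\begin{equation}
  \dot\kappa=c\,r\,a,\qquad a_e=(d_e^\top x_0)(d_e^\top h).
  \label{eq:kdot}
\end{equation}
Differentiate the first equation of \eqref{eq:weak} in time with $u$ fixed, and
then set $u=h$. Since $\dot x_0\in U$, we get
\begin{equation}
  \dot r=\langle h,L\dot x_0\rangle=-\langle x_0,\dot Lh\rangle
  =-a\cdot\dot\kappa=-c\,\|a\|^2\,r .
  \label{eq:rdot}
\end{equation}
In particular, $\mu$ moves monotonically toward $w$ and never passes it. This
calculation is the classical adjoint-network method \cite{DR}, and equivalent
formulas appear in \cite{MKM,MLM}.

\subsection{Convergence of CL and EP}

Suppose that there are two terminals, an input at voltage $1$ and a ground at
voltage $0$, and that $0<w<1$. As in Figure~1 of \cite{MKM}, we assume that each
terminal is joined to the output by a path that avoids the other terminal. The
maximum principle then gives $0<\mu<1$. The connectivity assumption of
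\cite{MKM} must be read in this way. If one terminal separates the output from
the other, then $a=0$ and no conductance ever moves.

By \eqref{eq:rdot}, convergence depends on a lower bound for $\|a\|$. Local
bounds of this kind, for any number of outputs, are studied in \cite{MLM}. Here
there is a global bound that does not depend on the graph. We obtain it by a
standard device of potential theory, which is to test against a Lipschitz
function of the voltage.

\begin{lemma}
\label{lem:fold}
We have $\|\kappa\|\,\|a\|\ge\min(\mu,1-\mu)$.
\end{lemma}

\begin{proof}
Let $u=\min(x_0,1-x_0)$, node by node. It vanishes at both terminals, and
$|d_e^\top u|\le|d_e^\top x_0|$ for every edge. By \eqref{eq:weak} and
Cauchy--Schwarz,
\[
  \min(\mu,1-\mu)=u(o)=\sum_e\kappa_e(d_e^\top h)(d_e^\top u)
  \le\sum_e\kappa_e|a_e|\le\|\kappa\|\,\|a\|. \qedhere
\]
\end{proof}

The next theorem contains Theorem~4.1 of \cite{MKM}. Put
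$\delta=\min\{\mu(0),\,1-\mu(0),\,w,\,1-w\}>0$.

\begin{theorem}
\label{thm:conv}
For EP or CL, let $[0,T)$ be the maximal interval on which the solution exists
with all conductances positive. Then $\kappa(t)$ has a limit $\kappa^*$ as
$t\uparrow T$. Either some $\kappa_e^*$ is zero, or else $T=\infty$, the output
at $\kappa^*$ equals $w$, and the error decays exponentially.
\end{theorem}

\begin{proof}
The output stays between $\mu(0)$ and $w$, so Lemma~\ref{lem:fold} and
conservation give $\|a\|\ge\delta/m$. By \eqref{eq:kdot} and \eqref{eq:rdot},
\[
  \|\dot\kappa\|=\frac{|\dot r|}{\|a\|}\le\frac m\delta\,|\dot r| .
\]
Since $r$ moves monotonically toward zero, the trajectory has length at most
$m|r(0)|/\delta$, and so it has a limit $\kappa^*$. Suppose that every entry of
$\kappa^*$ is positive. Then the trajectory lies in a compact subset of the open
orthant. Hence $T=\infty$ and $c\ge c_0$ for some $c_0>0$, and \eqref{eq:rdot}
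gives
\begin{equation}
  |r(t)|\le|r(0)|\,e^{-c_0\delta^2t/m^2}.
  \label{eq:rate}
\end{equation}
By continuity, $r=0$ at $\kappa^*$.
\end{proof}

For EP we may take $c_0=1$, so the rate does not depend on the graph. The idea of
bounding the length of a trajectory by a gradient inequality is due to
{\L}ojasiewicz \cite{Loj}.

In \cite{MKM}, training continues after a conductance vanishes, with that edge
removed. We also discard any component that is left with neither a terminal nor
the output. Our estimate survives these removals.

\begin{corollary}[Edge removal]
\label{cor:removal}
The error decays exponentially unless the output becomes disconnected from both
terminals at once, either at a removal time or in the limit $t\to\infty$.
\end{corollary}

\begin{proof}
Suppose that a path $\Gamma$ of edges with $\kappa_e^*>0$ joins $o$ to a terminal.
Cauchy--Schwarz along $\Gamma$ gives
$h(o)^2\le\langle h,Lh\rangle\sum_{e\in\Gamma}\kappa_e^{-1}$, that is,
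$h(o)\le\sum_{e\in\Gamma}\kappa_e^{-1}$. So $c$ is bounded away from zero and
\eqref{eq:rate} holds on $[0,T)$. If $T=\infty$, we are done.

Let $T<\infty$. The free voltages lie in $[0,1]$, and each limit point of
$x_0(t)$ satisfies the first equation of \eqref{eq:weak} for $\kappa^*$. That
equation has a unique solution on the surviving component of $o$, because this
component contains a terminal. Thus $\mu$ is continuous across the removal and
remains in $[\delta,1-\delta]$. It follows that neither terminal has been lost or
separates $o$ from the other, since $\mu$ would then be $0$ or $1$. We may
therefore apply Theorem~\ref{thm:conv} again on this component. Each repetition
removes an edge, so there are only finitely many.
\end{proof}

\subsubsection{Convergence in bipartite circuits}

For completeness we derive Theorem~4.4 of \cite{MKM} from \eqref{eq:rdot}. The
argument here is theirs, in condensed form. The outputs of a crossbar array do
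not interact, so consider one output joined by conductances
$\kappa_1,\dots,\kappa_n>0$ to inputs $v_1\ge\dots\ge v_n$. Assume $v_n<w<v_1$
and put $\gamma=\min(v_1-w,\,w-v_n)$.

\begin{theorem}
With vanishing edges removed, $|r(t)|\le|r(0)|\,e^{-\lambda t}$ for all $t\ge0$,
where $\lambda=\gamma^2/(\sqrt n\,m)$ for CL and $\lambda=\gamma^2/(n\,m^2)$ for
EP.
\end{theorem}

\begin{proof}
Let $\bar\kappa=\sum_i\kappa_i$, so that $\bar\kappa\le\sqrt n\,m$. Then
$\mu=\sum_i\kappa_iv_i/\bar\kappa$, $h(o)=1/\bar\kappa$, and
$a_i=(\mu-v_i)/\bar\kappa$ on each surviving edge. Removing an edge of zero
conductance changes none of $\mu$, $\bar\kappa$ and $m$. By symmetry we may assume
$r\le0$, so that $\mu\le w<v_1$ throughout. Then $\dot\kappa_1=c\,r\,a_1\ge0$.
Hence the first edge is never removed, $\bar\kappa\ge\kappa_1(0)$, and the
solution exists for all time. Finally, $\|a\|\ge|a_1|\ge\gamma/\bar\kappa$. Insert
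this in \eqref{eq:rdot}, with $c=\bar\kappa$ for CL and $c=1$ for EP.
\end{proof}

\section{Discussion}

The conservation law of \cite{MKM} follows from two facts. A weighted sum of the
local learning signals is the total energy, and the free state has the least
energy among all states with the given input. The earlier proofs are short once
the linear response and the equilibrium equations are available, and the
simplification in Theorem~\ref{thm:main} consists in doing without them. Those
tools remain useful for finer questions. We used them in Section~\ref{sec:app},
and Dangol \cite{Dcap} uses them to find further invariants.

For one input and one output, Lemma~\ref{lem:fold} turns the conserved mass
directly into a rate of convergence, with no analysis of limit sets or fixed
points. It is asked in \cite{MKM} whether training can disconnect the output from
the input. Corollary~\ref{cor:removal} reduces any failure of convergence to the
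simultaneous loss of the input and the ground. We have not ruled out that event.

\end{document}
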